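# A short proof of graph Laplacian convergence for arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many manifold learning algorithms start from the Laplacian of a graph whose weights are a Gaussian function of pairwise distances. Kileel, Moscovich, Zelesko and Singer found the pointwise limit of this Laplacian when distances are measured in an arbitrary norm. The limit is a second-order operator whose first-order term is defined through the tangent cones of the norm's unit sphere. We give a short, self-contained proof of their theorem. After rescaling and subtracting an odd function, both terms of the operator come from one application of dominated convergence. The norm is not assumed to be smooth or strictly convex, and the test function needs only two continuous derivatives.

## 1 Introduction

In manifold learning, the data $x_1,\dots,x_n\in\mathbb R^D$ are modeled as samples from a submanifold $\mathcal M$ of small dimension $d$. Laplacian eigenmaps [1] and diffusion maps [4] study $\mathcal M$ through a graph on the samples, with weights

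$$W_{ij}=\exp\left(-\|x_i-x_j\|^2/\sigma^2\right).$$

For the Euclidean norm and uniform sampling, the suitably scaled Laplacian of this graph tends to the Laplace–Beltrami operator [2]. Motivated by an approximate Earthmover's distance for molecular shapes, Kileel, Moscovich, Zelesko and Singer [7] determined the limit for *every* norm. Their operator $\Delta_{\mathcal M,\mathcal B}$ has a first-order term, built from a function they call the *tilt*, which couples the bending of $\mathcal M$ to the shape of the unit ball $\mathcal B$.

Their proof has eight steps. It replaces the Gaussian by an indicator function, which moves the norm into the domain of integration. That domain is compared with a first-order and a second-order approximation. The radial sections of the latter are shown to be intervals, whose endpoints are then proved to be continuous and to have a second-order expansion. A separate study of planar convex cones shows that the tilt is well defined. How much of this geometry does the theorem require?

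The contribution of this paper is a proof (Section 4) that dispenses with all of these constructions. We keep the Gaussian and integrate over a round ball, so the norm appears only in the integrand. There we need only two elementary properties of a norm. Convexity gives one-sided directional derivatives at every point, and hence the pointwise limit of the integrand. The triangle inequality gives the dominating function. The same directional derivative yields a formula for the tilt (Proposition/Definition 1), which also proves that it is well defined. No result of [7] is used.

### 1.1 Related work

The theorem, the tilt function and the limiting operator are due to [7], which contains the only proof for general norms that we know. That paper expresses the tilt through the gradient of the norm where the norm is $C^1$. Our formula (7) extends this expression to all norms. Directional derivatives of convex functions, and their relation to tangent cones, are classical [5, 8]. We prove the few facts we need.

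The use of Hoeffding's inequality, localization in normal coordinates and cancellation of odd terms follows Belkin and Niyogi [2]. Our probabilistic step is the same as in [7]. Rescaling the integration variable by the bandwidth is also standard [4].

The closest argument in method is that of Berry and Sauer [3, Lemma 3.9], who Taylor expand an anisotropic kernel in the directions normal to the manifold. They use two derivatives of the kernel. Their drift is the first moment of the kernel on the flat tangent plane, which vanishes for a norm. The tilt term comes from the product of the kernel's normal derivative with the gradient of the test function, which their expansion does not retain.

Xu and Singer [10] treat metrics that closely approximate a Riemannian distance, and point out that an arbitrary norm may violate their hypotheses. Roddenberry and Baraniuk [9] also work with submanifolds of normed spaces, but study a different, nonlinear discrete operator.

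| Symbol | Description |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm |
| $N$, $\mathcal B$, $\partial\mathcal B$ | The given norm, its unit ball and its unit sphere |
| $N'(a;b)$ | One-sided derivative of $N$ at $a$ in the direction $b$ |
| $K(t)=e^{-t^2}$ | Gaussian kernel |
| $\mu$ | Riemannian volume measure on $\mathcal M$ |
| $L$, $Q$ | Differential of $\exp_p$ at $0$, second fundamental form at $p$ |
| $\widetilde f=f\circ\exp_p$ | The function $f$ in normal coordinates |
| $\gamma$ | The constant $\Gamma(\frac{d+4}{2})$ |

*Table 1. Notation.*

## 2 Background: point-cloud Laplacians

Fix a norm $N=\|\cdot\|_{\mathcal B}$ on $\mathbb R^D$. Given points $x_1,\dots,x_n$ and a bandwidth $\sigma_n>0$, the *point-cloud Laplacian* of a function $f$ at a point $p$ is

$$\mathcal L_{n,\mathcal B}f(p):=\frac1n\sum_{i=1}^n K\!\left(\frac{N(x_i-p)}{\sigma_n}\right)\big(f(x_i)-f(p)\big).\tag{1}$$

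At the sample points, this is $1/n$ times the negative semi-definite Laplacian of the graph with weights $W_{ij}$.

## 3 Ingredients and main theorem statement

This section records two expansions from Riemannian geometry and two identities for norms. We then compute the tilt, state the theorem and work out an example.

### 3.1 Preliminaries from Riemannian geometry

Let $\mathcal M\subseteq\mathbb R^D$ be a smooth compact embedded submanifold without boundary, of dimension $d\ge1$, with the induced metric. Fix $p\in\mathcal M$ and identify $T_p\mathcal M$ with $\mathbb R^d$ by an orthonormal basis. The exponential map sends small open balls around $0$ diffeomorphically onto open neighborhoods of $p$, and

$$\varphi(s):=\exp_p(s)-p=Ls+\tfrac12Q(s)+O(|s|^3).\tag{2}$$

Here $L:\mathbb R^d\to\mathbb R^D$ is a linear isometry. The second fundamental form $Q$ is a homogeneous quadratic map with values normal to $\mathcal M$ at $p$.

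Thus $L^\top L=I$ and $L^\top Q\equiv0$. Since $D\varphi(s)=L+\frac12DQ(s)+O(|s|^2)$, it follows that $D\varphi(s)^\top D\varphi(s)=I+O(|s|^2)$. The density of $\mu$ in these coordinates is therefore

$$J(s)=\sqrt{\det\big(D\varphi(s)^\top D\varphi(s)\big)}=1+O(|s|^2).\tag{3}$$

### 3.2 Preliminaries from convex analysis

Let $a,b\in\mathbb R^D$. The quotient $(N(a+tb)-N(a))/t$ is nondecreasing in $t>0$ by convexity. Its absolute value is at most $N(b)$ by the triangle inequality. Hence it has a finite limit as $t\downarrow0$, which we denote by $N'(a;b)$.

Replacing $b$ by another vector $b_t$ changes the quotient by at most $N(b_t-b)$. So, as $t\downarrow0$ continuously or along a sequence,

$$b_t\to b\quad\Longrightarrow\quad\frac{N(a+tb_t)-N(a)}{t}\to N'(a;b).\tag{4}$$

Next, for $\lambda,\kappa>0$ and $\eta\in\mathbb R$,

$$N'(\lambda a;\ \kappa b+\eta a)=\kappa N'(a;b)+\eta N(a).\tag{5}$$

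Indeed, for small $t>0$, homogeneity gives

$$N\big(\lambda a+t(\kappa b+\eta a)\big)=(\lambda+t\eta)\,N\!\Big(a+\frac{t\kappa}{\lambda+t\eta}\,b\Big)=(\lambda+t\eta)N(a)+t\kappa N'(a;b)+o(t).$$

### 3.3 Tilt as a directional derivative

For $y\in\partial\mathcal B$, the *tangent cone* $TC_y(\partial\mathcal B)$ consists of all limits $v=\lim v_k$ such that $y+t_kv_k\in\partial\mathcal B$ for some positive numbers $t_k\to0$. Condition (6) below is the definition of the tilt in [7, Sec. 3.3].

**Proposition/Definition 1** (Tilt function). *Let $\hat s\in\mathbb S^{d-1}$, and put $a=L\hat s$ and $b=\frac12Q(\hat s)$. Exactly one $\eta\in\mathbb R$ satisfies*

$$\frac{b}{N(a)^2}+\eta a\ \in\ TC_{a/N(a)}(\partial\mathcal B).\tag{6}$$

*This number is called $\operatorname{tilt}(\hat s)$, and it equals*

$$\operatorname{tilt}(\hat s)=-\frac{N'(a;b)}{N(a)^3}.\tag{7}$$

*Proof.* Put $y=a/N(a)$. We claim that $v\in TC_y(\partial\mathcal B)$ if and only if $N'(y;v)=0$.

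If $v$ is in the cone, then $N(y+t_kv_k)-N(y)=0$ for all $k$, so $N'(y;v)=0$ by (4). Conversely, if $N'(y;v)=0$, then $N(y+tv)=1+o(t)$. The points $(y+tv)/N(y+tv)=y+tv+o(t)$ lie on $\partial\mathcal B$, so $v$ is in the cone.

By the claim and (5), condition (6) is the linear equation $N'(a;b)/N(a)^2+\eta N(a)=0$. Its only solution is (7). ∎

By (7), the tilt is bounded on $\mathbb S^{d-1}$. It is also measurable, being a pointwise limit of continuous functions.

### 3.4 Limiting operator and main theorem statement

Let $d\hat s$ be surface measure on $\mathbb S^{d-1}$, so that Lebesgue measure is $r^{d-1}\,dr\,d\hat s$. For $d=1$ it is counting measure on $\{\pm1\}$. Matrices are paired by the Frobenius inner product.

**Definition** ([7, Sec. 3.4]). For $f\in C^2(\mathcal M)$, set

$$\begin{aligned}\Delta_{\mathcal M,\mathcal B}f(p):={}&\Big\langle\operatorname{hess}\widetilde f(0),\ \tfrac12\int_{\{N(Ls)\le1\}}ss^\top\,ds\Big\rangle\\&+\Big\langle\operatorname{grad}\widetilde f(0),\ \int_{\mathbb S^{d-1}}\hat s\,N(L\hat s)^{-d}\operatorname{tilt}(\hat s)\,d\hat s\Big\rangle.\end{aligned}\tag{8}$$

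The following is the main theorem of [7], where it is stated for $f\in C^3(\mathcal M)$.

**Theorem 2** (Kileel, Moscovich, Zelesko and Singer). *Suppose that $N$ is any norm on $\mathbb R^D$, that $\mathcal M$ is as in Section 3.1, and that $x_1,x_2,\dots$ are independent and uniformly distributed on $\mathcal M$. For a constant $\alpha>0$, put*

$$\sigma_n=n^{-1/(2d+4+\alpha)},\qquad c_n=\Gamma\big(\tfrac{d+4}{2}\big)\,\sigma_n^{d+2}.$$

*For each $f\in C^2(\mathcal M)$ and each $p\in\mathcal M$, with probability one,*

$$\lim_{n\to\infty}\frac1{c_n}\mathcal L_{n,\mathcal B}f(p)=\frac{1}{\operatorname{vol}(\mathcal M)}\,\Delta_{\mathcal M,\mathcal B}f(p).$$

### 3.5 Example: any curve, any norm

This example illustrates (7) and is not used in the proof. Let $d=1$, parametrize $\mathcal M$ by arc length as $z(\theta)$, and put $\nu(\theta)=N(z'(\theta))$. By (4), the right and left derivatives of $\nu$ are $\nu'_\pm=\pm N'(\pm z';z'')$. Formula (7) gives $\operatorname{tilt}(\pm1)=\mp\nu'_\pm/(2\nu^3)$, so

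$$\Delta_{\mathcal M,\mathcal B}=\frac1{3\nu^3}\frac{d^2}{d\theta^2}-\frac{\nu'_++\nu'_-}{2\nu^4}\frac{d}{d\theta}.$$

For the unit circle and a weighted $\ell_1$-norm, $\nu=w_1|\sin\theta|+w_2|\cos\theta|$. This recovers the operator of [7, Sec. 3.7], including its values at the four points where $\nu$ has a corner.

## 4 Proof of Theorem 2

We first reduce to a deterministic integral. We then rescale it, pass to the limit under the integral sign, and evaluate the result in polar coordinates.

### 4.1 Step 1: pass to the expectation

Define

$$I(\sigma):=\frac1{\sigma^{d+2}}\int_{\mathcal M}K\!\left(\frac{N(x-p)}{\sigma}\right)\big(f(x)-f(p)\big)\,d\mu(x).$$

Hoeffding's inequality [6] says that an average of $n$ independent variables with values in $[-R,R]$ deviates from its mean by $\epsilon$ or more with probability at most $2e^{-n\epsilon^2/(2R^2)}$. By (1), it applies to $\sigma_n^{-d-2}\mathcal L_{n,\mathcal B}f(p)$ with $R=A\sigma_n^{-d-2}$, for any fixed $A>2\max|f|$. Thus

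$$\mathbb P\left(\left|\frac{\mathcal L_{n,\mathcal B}f(p)}{\sigma_n^{d+2}}-\frac{I(\sigma_n)}{\operatorname{vol}(\mathcal M)}\right|\ge\epsilon\right)\le2\exp\left(-\frac{\epsilon^2\,n^{\alpha/(2d+4+\alpha)}}{2A^2}\right).$$

The right side is summable in $n$ for every $\epsilon>0$. By the Borel–Cantelli lemma, it suffices to prove that

$$\lim_{\sigma\downarrow0}I(\sigma)=\gamma\,\Delta_{\mathcal M,\mathcal B}f(p),\qquad\text{where }\gamma:=\Gamma\big(\tfrac{d+4}2\big).\tag{9}$$

### 4.2 Step 2: rescale and subtract an odd function

Put $\ell(s)=\langle\operatorname{grad}\widetilde f(0),s\rangle$ and $q(s)=\frac12s^\top\operatorname{hess}\widetilde f(0)\,s$. By Taylor's theorem and (3),

$$g(s):=\big(\widetilde f(s)-\widetilde f(0)\big)J(s)=\ell(s)+q(s)+o(|s|^2).\tag{10}$$

By equivalence of norms, there is $m>0$ with $N(Ls)\ge2m|s|$ for all $s$. By (2) and (10), there are $C,\delta>0$ such that

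$$N\big(\varphi(s)-Ls\big)\le C|s|^2\quad\text{and}\quad|g(s)-\ell(s)|\le C|s|^2\qquad\text{for }|s|<\delta.\tag{11}$$

Shrink $\delta$ so that $C\delta\le m$ and $\exp_p$ maps $\{|s|<\delta\}$ diffeomorphically onto an open neighborhood $V$ of $p$.

On the compact set $\mathcal M\setminus V$ we have $N(x-p)\ge\rho$ for some $\rho>0$. This set therefore contributes $O(\sigma^{-d-2}e^{-\rho^2/\sigma^2})=o(1)$ to $I(\sigma)$. On $V$ we substitute $x=\exp_p(\sigma u)$ and obtain

$$I(\sigma)=\int_{|u|<\delta/\sigma}k_\sigma(u)\,\frac{g(\sigma u)}{\sigma^2}\,du+o(1),\qquad k_\sigma(u):=K\big(N(\varphi(\sigma u)/\sigma)\big).$$

Let $k_0(u):=K(N(Lu))$. The function $k_0(u)\ell(u)/\sigma$ is odd, so its integral over the ball is zero. Subtracting it from the integrand gives

$$I(\sigma)=\int_{|u|<\delta/\sigma}\left[k_\sigma(u)\,\frac{g(\sigma u)-\ell(\sigma u)}{\sigma^2}+\frac{k_\sigma(u)-k_0(u)}{\sigma}\,\ell(u)\right]du+o(1).\tag{12}$$

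### 4.3 Step 3: apply dominated convergence

*Pointwise limit.* Fix $u\in\mathbb R^d$. It lies in the domain of integration for all small $\sigma$. By (2), we have $\varphi(\sigma u)/\sigma=Lu+\sigma b_\sigma$ with $b_\sigma\to\frac12Q(u)$. So (4) and the chain rule give

$$\frac{k_\sigma(u)-k_0(u)}{\sigma}\longrightarrow K'\big(N(Lu)\big)\,N'\big(Lu;\tfrac12Q(u)\big).$$

In particular $k_\sigma(u)\to k_0(u)$. By (10), the other quotient in (12) tends to $q(u)$.

*Domination.* Let $|u|<\delta/\sigma$. The triangle inequality and (11) give

$$\big|N(\varphi(\sigma u)/\sigma)-N(Lu)\big|\le C\sigma|u|^2\le m|u|.$$

Since $N(Lu)\ge2m|u|$, both norms on the left are at least $m|u|$. For $t\ge0$, both $K(t)$ and $|K'(t)|$ are at most $2e^{-t^2/2}$. By (11) and the mean value theorem for $K$, the bracket in (12) is bounded in absolute value by

$$2C|u|^2\big(1+|\ell(u)|\big)\,e^{-m^2|u|^2/2}.$$

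This function is integrable on $\mathbb R^d$ and independent of $\sigma$. Dominated convergence yields

$$\lim_{\sigma\downarrow0}I(\sigma)=\int_{\mathbb R^d}e^{-N(Lu)^2}\Big[q(u)-2N(Lu)\,N'\big(Lu;\tfrac12Q(u)\big)\,\ell(u)\Big]\,du.\tag{13}$$

### 4.4 Step 4: integrate along rays

Write $u=r\hat s$ with $r>0$ and $\hat s\in\mathbb S^{d-1}$, and let $\nu=N(L\hat s)$. By (5) and (7),

$$N'\big(Lu;\tfrac12Q(u)\big)=r^2N'\big(L\hat s;\tfrac12Q(\hat s)\big)=-r^2\nu^3\operatorname{tilt}(\hat s).$$

Hence the right side of (13) equals

$$\int_{\mathbb S^{d-1}}\int_0^\infty e^{-\nu^2r^2}\Big[q(\hat s)\,r^{d+1}+2\nu^4\,\ell(\hat s)\operatorname{tilt}(\hat s)\,r^{d+3}\Big]\,dr\,d\hat s.$$

Now use $\int_0^\infty r^{j-1}e^{-\nu^2r^2}dr=\frac12\Gamma(j/2)\,\nu^{-j}$ with $j=d+2$ and $j=d+4$. Since $\frac12\Gamma(\frac{d+2}{2})=\gamma/(d+2)$, we get

$$\lim_{\sigma\downarrow0}I(\sigma)=\gamma\int_{\mathbb S^{d-1}}\frac{q(\hat s)}{(d+2)\,\nu^{d+2}}\,d\hat s+\gamma\int_{\mathbb S^{d-1}}\ell(\hat s)\,\nu^{-d}\operatorname{tilt}(\hat s)\,d\hat s.$$

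The first integrand equals $\int_0^{1/\nu}q(r\hat s)\,r^{d-1}dr$. So the first integral is $\int_{\{N(Ls)\le1\}}q(s)\,ds$, which is the Hessian term of (8). The second integral is the gradient term of (8). This proves (9), and with it Theorem 2. ∎

## 5 Conclusion

We proved the convergence theorem of [7] by leaving the norm inside the Gaussian and taking a one-sided derivative in the bandwidth. The two terms of $\Delta_{\mathcal M,\mathcal B}$ correspond to the two quotients in (12): the test function produces the Hessian term, and the kernel produces the tilt term. Corners of the unit ball need no separate treatment, because (4) holds at every point.

Two questions raised in [7] may be easier to approach from this argument:

- **Convergence rates.** For smooth $f$, the only limit above that lacks an evident rate is the one defining $N'(a;b)$. What rates follow for particular families of norms?
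- **Spectral convergence.** Equation (13) describes the limiting operator without tangent cones. Can it help in studying the convergence of eigenvalues and eigenvectors?
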